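\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Mirror Descent on Matrix Manifolds\\ with Logarithmic Dependence on the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

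\begin{document}
\maketitle

\begin{abstract}
On a linear space, Mirror Descent (MD) adapts to a non-Euclidean norm and guarantees regret $\sqrt{T\log n}$ where gradient descent guarantees $\sqrt{Tn}$. We obtain this improvement for geodesically convex losses on curved manifolds. On the $n\times n$ positive definite matrices and on the rotation group, we give a deterministic algorithm that uses one subgradient per round and has regret $\mathcal O(GD(1+D)^{3/2}\sqrt{T\log n})$. Here $D$ is the diameter in the trace norm and $G$ bounds the subgradients in the operator norm. The result holds for all Schatten $p$-norms with $1\le p\le2$, with the optimal dependence on $T$ and $n$, and the algorithm uses polynomially many matrix operations and projections. It is built from local reparameterizations that linearize the Riemannian logarithm exactly. We also prove two limits. A single global reparameterization of this kind loses a factor exponential in $D$ in high dimension. On a general manifold with bounded curvature tensor, a strongly geodesically convex potential does not suffice: the regret can be of order $T/\log^2T$.
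\end{abstract}

\noindent\textbf{Keywords:} Mirror descent, Riemannian optimization, Reparameterization, Regret, Schatten norms

\noindent\textbf{MSC codes:} 90C25, 90C60, 68W27, 53C35

\section{Introduction}
We consider online optimization over a geodesically convex subset $\X$ of a Riemannian manifold $\M$. In round $t$ a learner chooses $x_t\in\X$, an adversary chooses a geodesically convex loss $f_t$, and the learner receives one subgradient of $f_t$ at $x_t$. The aim is to bound
\[
\Reg_T=\sum_{t=1}^Tf_t(x_t)-\inf_{y\in\X}\sum_{t=1}^Tf_t(y).
\]
Any such bound also gives the rate $\Reg_T/T$ for deterministic and stochastic minimization. Our main examples are positive definite matrices, which arise in covariance estimation, and orthogonal matrices.

In a normed linear space the standard method is the MD algorithm of Nemirovski and Yudin \cite{NY,BT}. In its dual averaging form \cite{Nes}, it uses a potential $\psi$ with conjugate $\psi^*$ and iterates
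\[
\Theta_{t+1}=\Theta_t-\eta g_t,\qquad x_{t+1}=\nabla\psi^*(\Theta_{t+1}).
\]
If $\psi$ is $1$-strongly convex in some norm and varies by at most $B$, and the subgradients have dual norm at most $G$, then $\Reg_T=\mathcal O(G\sqrt{BT})$. The freedom to choose the norm is what makes MD useful, and it makes MD nearly optimal in great generality \cite{SST}. For the trace norm it replaces the factor $\sqrt n$ of gradient descent by $\sqrt{\log n}$ \cite{TRW,KST}.

Later work interprets MD through changes of coordinates \cite{AW,GWS,GLH,Bar}. Jiang, Shi and Tan \cite{JST} use this view to define a Riemannian MD by local reparameterizations. Their rates are proved in the Riemannian norm, and they ask for problem-adapted or global reparameterizations with sharper guarantees. The Hadamard mirror descent of Do\u gan, Sakabe and Walter \cite{DSW} treats a different problem, the minimization of a convex function of the differential $df(x)$.

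To our knowledge, earlier regret bounds with subgradient feedback on these manifolds all use the Riemannian norm. Riemannian gradient descent \cite{ZS,Wang} has regret $\mathcal O(GD\sqrt{(1+D)T})$ in that norm when the curvature lies in $[-1,0]$, and some dependence on curvature is unavoidable for deterministic methods \cite{CB,Cri}. In the trace-norm setting this bound acquires a factor $\sqrt n$. Implicit methods \cite{RMP} need access to the whole loss. The obstacle is that the linearized loss $y\mapsto\ip{g}{\Exp_x^{-1}y}$ is in general not convex, so there is no evident dual space in which to add subgradients.

We prove the following results.
\begin{itemize}
\item \emph{A local-to-global theorem} (Theorem~\ref{thm:general}). Suppose that $\Exp_x^{-1}y$ can be linearized in $y$ while $x$ stays in a small ball. Then an MD regret bound holds on the whole domain.
\item \emph{MD on matrix manifolds} (Theorem~\ref{thm:matrix}). We construct such linearizations for positive definite matrices and rotations, with constants independent of $n$. For fixed $D$, the regret in every Schatten $p$-norm, $1\le p\le2$, has the same order as in flat space.
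\item \emph{Limits} (Proposition~\ref{prop:global} and Theorem~\ref{thm:lower}). The linearization cannot be made global at polynomial cost. Moreover, the Euclidean MD theorem stated above is false on general manifolds, for every deterministic algorithm.
\end{itemize}

Several ingredients have precedents. Learning a map and playing its fixed point is the method of Gordon, Greenwald and Marks \cite{GGM}; see also \cite{HK}. Updating the map when no fixed point is found resembles the semi-separation of \cite{DFFPS}. Gradient steps are known to control regret against gradient fields \cite{Cai,SFJ}. Our midpoint step has the form of the Lookahead update \cite{ZLHB}, and our kernel computations follow ideas of \cite{KW,SSS}.

\textbf{Outline.} Section~\ref{sec:pre} fixes notation. Section~\ref{sec:algo} describes the algorithm and states the results. Section~\ref{sec:proof} contains the proofs, and Section~\ref{sec:con} lists what remains open.

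\section{Notation and Background}\label{sec:pre}
Let $\M$ be a complete connected Riemannian manifold with inner product $\ip\cdot\cdot$, norm $|\cdot|$ and distance $d$. If a unique minimizing geodesic $c:[0,1]\to\M$ joins $x$ to $y$, we write $\Log_xy=\dot c(0)$. We put $\Phi_y=\frac12d(\cdot,y)^2$, so that $\nabla\Phi_y(x)=-\Log_xy$ wherever $\Phi_y$ is differentiable.

\begin{definition}
A set $\X$ is geodesically convex if it contains all minimizing geodesics between its points. A function $f:\X\to\R$ is geodesically convex if it is convex along them. A vector $g\in\mathcal T_x\M$ is a subgradient at $x$ if $f(c(1))\ge f(x)+\ip g{\dot c(0)}$ for each such geodesic with $c(0)=x$.
\end{definition}

As in Euclidean MD, the problem comes with a second norm.

\begin{definition}
A norm field is a choice of norm $\|\cdot\|$ on each tangent space. Its dual is $\|g\|_*=\sup\{\ip gv:\|v\|\le1\}$.
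\end{definition}

\begin{definition}
Let $\beta\ge1$. A reflexive Banach space $\F$ is a $\beta$-mirror space if $\psi^*=\frac12\|\cdot\|_{\F^*}^2$ is differentiable and
\begin{equation}\label{eq:smooth}
\psi^*(\Theta+\ell)\le\psi^*(\Theta)+\ell(\nabla\psi^*(\Theta))+\tfrac\beta2\|\ell\|_{\F^*}^2\qquad(\Theta,\ell\in\F^*).
\end{equation}
\end{definition}

We write $\|\cdot\|_p$ for the Schatten norm and $S_p$ for the corresponding class of operators between two Hilbert spaces. Throughout, $1/p+1/q=1$. Ball, Carlen and Lieb \cite{BCL} proved that
\[
\|U+V\|_q^2+\|U-V\|_q^2\le2\|U\|_q^2+2(q-1)\|V\|_q^2\qquad(2\le q<\infty).
\]
Thus $\tau\mapsto(q-1)\tau^2\|V\|_q^2-\|U+\tau V\|_q^2$ is convex, and $S_p$ is a $(q-1)$-mirror space for $1<p\le2$.

\begin{definition}
The Schatten $p$-norm of a tangent vector $V$ at $X$ is $\|X^{-1/2}VX^{-1/2}\|_p$ on the positive definite matrices $\PD(n)$, and $\|V\|_p$ on the rotation group $\SO(n)$. The case $p=2$ is the Riemannian metric.
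\end{definition}

We use the following standard facts; see \cite{Bha,BH,Mil}. On both manifolds $\Log_XY=X\log(X^{-1}Y)$. The manifold $\PD(n)$ is Hadamard with curvature in $[-1,0]$, so
\begin{equation}\label{eq:hessPD}
I\preceq\nabla^2\Phi_Y(X)\preceq(1+d(X,Y))I.
\end{equation}
On $\SO(n)$ let $d_\infty(X,Y)=\max_{v\ne0}\angle(Xv,Yv)$, the largest rotation angle of $X^{-1}Y$. This is a metric bounded by $d$. If $d_\infty(X,Y)<\pi$, the Jacobi equation shows that the eigenvalues of $\nabla^2\Phi_Y(X)$ have the form $\vartheta\cot\vartheta$ with $|\vartheta|\le d_\infty(X,Y)$. Hence
\begin{equation}\label{eq:hessSO}
\tfrac12I\preceq\nabla^2\Phi_Y(X)\preceq I\qquad\text{if }d_\infty(X,Y)\le1.1 .
\end{equation}

\section{Anchored Mirror Descent: Algorithm and Regret Theorems}\label{sec:algo}

\subsection{Motivation and Algorithm Framework}
In a linear space, $\Log_xy=(z-x)+(y-z)$ for any anchor point $z$. The first term is known to the learner. The second is one unknown vector, which MD learns. On a manifold we ask for a similar splitting, but allow the unknown vector to live in a larger space. We also require the splitting only for $x$ near $z$, while $y$ may be far away.

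\begin{assumption}[Geometry]\label{a:geo}
The set $\X$ is compact and geodesically convex, with unique minimizing geodesics and Riemannian diameter at most $D$. There are $r>0$ and $\zeta\ge1$ such that, for each $y\in\X$, the function $\Phi_y$ is smooth and $\frac12I\preceq\nabla^2\Phi_y\preceq\zeta I$ at all points within distance $r$ of $\X$.
\end{assumption}

\begin{assumption}[Norm field]\label{a:norm}
For some $K\ge1$ we have $|v|\le\|v\|\le K|v|$. The revealed subgradients satisfy $\|g_t\|_*\le G$.
\end{assumption}

\begin{assumption}[Linearizing reparameterization]\label{a:lift}
There are a $\beta$-mirror space $\F$ and a number $R$ with the following property. For each $z\in\X$ there are a map $\varphi_z:\X\to\F$ with $\|\varphi_z(y)\|_\F\le R$ and linear maps $A_z(x):\F\to(\mathcal T_x\M,\|\cdot\|)$ of norm at most $1$ such that
\begin{equation}\label{eq:lift}
\Log_xy=\Log_xz+A_z(x)\varphi_z(y)\qquad\text{for all }x,y\in\X\text{ with }d(x,z)\le r.
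\end{equation}
\end{assumption}

Algorithm~\ref{alg} runs MD in $\F$ to estimate $\varphi_z(y)$. By \eqref{eq:lift}, this gives an estimate $w$ of $\Log_xy$. The algorithm plays $x$ only when $w$ is small. Otherwise it moves along $w$ and feeds this motion back to MD as an artificial subgradient. When $x$ leaves the ball around $z$, the dual variable is discarded and both points move to their midpoint. Strong convexity of $\Phi_y$ pays for the discarded information.

Below, $\Pi_\X$ denotes a nearest point of $\X$ in the distance $d$, and $A^*k$ denotes the functional $\ip k{A\,\cdot\,}$. The parameters are
\[
\mu=\frac{4R^2}{r^2}+\frac\zeta{2\beta},\quad \Lambda^2=R^2+2\mu D^2,\quad \gamma=\frac1{2\beta\mu},\quad \eta=\frac\Lambda{G\sqrt{\beta T}},\quad \epsilon=\min\Big\{r,\frac\Lambda{K\sqrt T}\Big\}.
\]

\begin{algorithm}[!htb]
\caption{Anchored Mirror Descent}\label{alg}
\begin{algorithmic}
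\STATE \textbf{Input:} horizon $T$ and a point $x_0\in\X$. Set $x=z=x_0$, $\Theta=0$, $t=1$.
\WHILE{$t\le T$}
\STATE $w\gets\Log_xz+A_z(x)\nabla\psi^*(\Theta)$
\IF{$|w|\le\epsilon$}
\STATE Play $x_t=x$ and receive $g_t$
\STATE $\Theta\gets\Theta-\eta A_z(x)^*g_t$, \ $t\gets t+1$ \hfill Query step
\ELSE
\STATE $h\gets\epsilon w/|w|$, \ $\Theta\gets\Theta-\frac1{2\beta}A_z(x)^*h$
\STATE $x\gets\Pi_\X(\Exp_x(\gamma h))$ \hfill Internal step
\IF{$d(x,z)>r$}
\STATE Replace both $x$ and $z$ by their geodesic midpoint, \ $\Theta\gets0$ \hfill Restart
\ENDIF
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Local-to-global regret bound]\label{thm:general}
Under Assumptions~\ref{a:geo}--\ref{a:lift}, Algorithm~\ref{alg} satisfies
\[
\Reg_T\le2G\Lambda\sqrt{\beta T}=2G\sqrt{T\Big(\beta R^2\big(1+8D^2/r^2\big)+\zeta D^2\Big)} .
\]
It makes at most $8\beta(2\Lambda^2+\Lambda KD\sqrt T)/\epsilon^2$ internal steps.
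\end{theorem}

The constant $K$, which typically grows with the dimension, affects only the running time.

\subsection{Examples: Matrix Manifolds}
\begin{example}[Linear spaces]
Let $\M=\R^n$, let $\F=(\R^n,\|\cdot\|)$ be a $\beta$-mirror space, and let $\X$ have diameter $D$ in this norm. Take $\varphi_z(y)=y-z$, $A_z(x)=I$ and $r=\infty$. Theorem~\ref{thm:general} gives $2GD\sqrt{(\beta+1)T}$, the classical MD bound.
\end{example}

The next theorem is our main result.

\begin{theorem}[MD in Schatten norms]\label{thm:matrix}
Let $1\le p\le2$ and let $\M$ be $\PD(n)$ or $\SO(n)$ with the Schatten $p$-norm field. Let $\X$ be compact and geodesically convex, with $\|\Log_XY\|\le D$ for all $X,Y\in\X$. For $\SO(n)$, assume also $d_\infty(X,Y)\le1$ on $\X$. Then Assumptions~\ref{a:geo} and \ref{a:lift} hold with
\[
r=\tfrac1{10}(1+D)^{-p/2},\qquad\zeta=2+D,\qquad R=30D,\qquad\beta=\min\Big\{\frac1{p-1},\,1+\log n\Big\}.
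\]
If $\|g_t\|_*\le G$, Algorithm~\ref{alg} therefore satisfies, for a universal constant $C$,
\[
\Reg_T\le C\,GD\,(1+D)^{1+p/2}\sqrt{T\min\Big\{\frac1{p-1},\,1+\log n\Big\}} .
\]
It can be run with $\mathrm{poly}(n,T,1+D)$ projections onto $\X$ and exact matrix operations (products, inverses, spectral decompositions and elementary functions), on matrices of size $\mathrm{poly}(n,T,1+D)$.
\end{theorem}

\begin{remark}
Riemannian gradient descent guarantees $\mathcal O(n^{1/p-1/2}GD\sqrt{(1+D)T})$ for this class. For fixed $D$, Theorem~\ref{thm:matrix} is optimal on $\PD(n)$ up to a constant. Indeed, the diagonal matrices form a flat copy of $\ell_p^n$. On $m=\min\{n,\lfloor e^q\rfloor\}$ coordinates the $\ell_p$ and $\ell_1$ norms differ by a factor at most $e$. The lower bound for prediction with experts \cite[Section 3.7]{CBL} then gives regret $\Omega(GD\sqrt{T\log m})$ for large $T$.
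\end{remark}

\begin{example}[Trace-norm medians]
For $W_t\in\PD(n)$, the loss $f_t(X)=\|\log(X^{-1/2}W_tX^{-1/2})\|_1$ is geodesically convex \cite{Bha}. Its subgradients have operator norm at most $1$, but generically have Riemannian norm $\sqrt n$. On $\{X:\|\log X\|_1\le D/2\}$ with $D$ fixed, average regret $\delta$ is reached after $\mathcal O(\delta^{-2}\log n)$ rounds, compared with the earlier guarantee $\mathcal O(\delta^{-2}n)$.
\end{example}

\begin{example}[Other symmetric spaces]
The set $\X$ may have empty interior. Theorem~\ref{thm:matrix} thus covers totally geodesic submanifolds with the induced norms. These include Grassmannians in $\SO(n)$ and, after rescaling the irreducible factors, all symmetric spaces of noncompact type in $\PD(n)$.
\end{example}

\subsection{Limits of Riemannian Mirror Descent}
If \eqref{eq:lift} held for all $x$, no restarts would be needed and the leading term of the bound would be $GR\sqrt{\beta T}$. Although $\PD(n)$ is a Hessian manifold, such a global reparameterization is exponentially expensive. For reparameterizations of the form \eqref{eq:lift}, this gives a negative answer to the question in \cite{JST} of whether Hessian structure yields better global ones.

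\begin{proposition}[Global reparameterizations]\label{prop:global}
Let $\rho\ge6$ and $\X=\{X\in\PD(n):\|\log X\|_1\le\rho\}$, with any Schatten norm field. If Assumption~\ref{a:lift} holds with $r=\infty$, then
\[
R\sqrt\beta\ge\tfrac\rho6\sqrt{\min\{n,\lfloor e^{\rho/2}\rfloor\}} .
\]
\end{proposition}

In a linear space, a strongly convex potential is all that MD needs. On a manifold it cannot replace Assumption~\ref{a:lift}.

\begin{theorem}[A potential does not suffice]\label{thm:lower}
There is a universal constant $C$ such that, for every large $T$, some $\R^N$ with $N\le CT\log^3T$ carries a complete smooth Riemannian metric with the following properties. Here $\|\cdot\|$ is the standard norm of $\R^N$ and $\X$ is its closed unit ball.
\begin{enumerate}
\item On $\X$, the Christoffel symbols and their first derivatives have norm at most $C$ as multilinear maps for $\|\cdot\|$. In particular, the curvature tensor is bounded in this norm.
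\item The set $\X$ is geodesically convex, and $\psi=\|\cdot\|^2$ satisfies $(\psi\circ c)''\ge\|\dot c\|^2$ along geodesics $c$ in $\X$.
\item Every deterministic learner that knows the metric, and sees one value and one subgradient per round, has $\Reg_T\ge T/(C\log^2T)$ on some geodesically convex losses that are $1$-Lipschitz for $\|\cdot\|$.
\end{enumerate}
\end{theorem}

\begin{remark}
A learner who sees each whole loss can minimize $\sum_{s<t}f_s+\sqrt T\psi$. By property 2, consecutive minimizers are within $1/\sqrt T$ in $\|\cdot\|$, and the usual argument gives regret at most $2\sqrt T$. Theorem~\ref{thm:lower} therefore separates subgradient feedback from full information. In a linear space the two have the same minimax regret.
\end{remark}

\section{Regret Analysis}\label{sec:proof}

\subsection{The Local-to-Global Bound}
We begin with one projected step.

\begin{lemma}\label{lem:step}
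Under Assumption~\ref{a:geo}, let $x,y\in\X$, $|v|\le r$ and $x^+=\Pi_\X(\Exp_xv)$. Then
\[
\Phi_y(x^+)\le\Phi_y(x)-\ip v{\Log_xy}+\tfrac\zeta2|v|^2 .
\]
\end{lemma}
\begin{proof}
The upper Hessian bound gives this inequality for $x'=\Exp_xv$ in place of $x^+$. Let $c$ be a minimizing geodesic from $x^+$ to $x'$. Its length is at most $r$, so $\Phi_y\circ c$ is convex. The geodesic from $x^+$ to $y$ lies in $\X$, so it cannot get closer to $x'$. The first variation formula gives $\ip{\dot c(0)}{\Log_{x^+}y}\le0$, that is, $(\Phi_y\circ c)'(0)\ge0$. Hence $\Phi_y(x^+)\le\Phi_y(x')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
At the start of each pass through the loop we have $x,z\in\X$ and $d(x,z)\le r$. Fix $y\in\X$ and define
\[
B=\psi^*(\Theta)-\Theta(\varphi_z(y))+\tfrac12R^2,\qquad\mathcal E=B+\mu\big(\Phi_y(x)+\Phi_y(z)\big).
\]
Young's inequality gives $B\ge0$, so $\mathcal E\ge0$. Initially $\mathcal E\le\Lambda^2/2$.

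By \eqref{eq:lift}, $A_z(x)(\nabla\psi^*(\Theta)-\varphi_z(y))=w-\Log_xy$. So by \eqref{eq:smooth}, an update $\Theta\gets\Theta-A_z(x)^*k$ increases $B$ by at most
\begin{equation}\label{eq:dB}
\ip k{\Log_xy}-\ip kw+\tfrac\beta2\|k\|_*^2 .
\end{equation}

\textbf{Query step.} Here $k=\eta g_t$ and $\|w\|\le K\epsilon$. Thus $\mathcal E$ increases by at most
\[
\eta\ip{g_t}{\Log_{x_t}y}+\eta GK\epsilon+\tfrac\beta2\eta^2G^2 .
\]

\textbf{Internal step.} Here $k=h/(2\beta)$, $\ip hw\ge\epsilon^2$ and $\|h\|_*\le|h|=\epsilon$. Since $\gamma\le1/\zeta\le1$, Lemma~\ref{lem:step} applies to $v=\gamma h$. Because $\mu\gamma=1/(2\beta)$, its inner product term cancels the first term of \eqref{eq:dB}. The change in $\mathcal E$ is at most
\[
-\frac{\epsilon^2}{2\beta}+\frac{\epsilon^2}{8\beta}+\frac{\gamma\zeta\epsilon^2}{4\beta}\le-\frac{\epsilon^2}{8\beta}.
\]

\textbf{Restart.} The new value of $B$ is $R^2/2$, so $B$ increases by at most $R^2/2$. By the lower Hessian bound, the midpoint $\bar z$ satisfies
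\[
2\Phi_y(\bar z)\le\Phi_y(x)+\Phi_y(z)-r^2/8 .
\]
Since $\mu r^2/8\ge R^2/2$, the value of $\mathcal E$ does not increase.

In particular, only finitely many internal steps occur between two queries. Let $N$ be their total number. Adding the inequalities and using $\beta\eta^2G^2T=\Lambda^2$, we get
\[
-\eta\sum_{t=1}^T\ip{g_t}{\Log_{x_t}y}+\frac{N\epsilon^2}{8\beta}\le\Lambda^2+\eta GK\epsilon T\le2\Lambda^2 .
\]
The subgradient inequality now gives $\Reg_T\le2\Lambda^2/\eta=2G\Lambda\sqrt{\beta T}$. The bound on $N$ follows from $\ip{g_t}{\Log_{x_t}y}\le GKD$ and $\eta GT\le\Lambda\sqrt T$.
\end{proof}

\subsection{Linearizing the Matrix Logarithm}
Let $\mathfrak p$ be the space of symmetric $n\times n$ matrices for $\PD(n)$, and of skew-symmetric ones for $\SO(n)$. Fix $p\in[1,2]$ and $r=\frac1{10}(1+D)^{-p/2}$. The next lemma separates the two variables of the logarithm, with bounds that do not involve $n$.

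\begin{lemma}\label{lem:factor}
There are Hilbert spaces $\K,\K'$ and operators $\mathbf A(S):\K\to\R^n$ and $\mathbf B(S):\R^n\to\K'$, defined for $S\in\mathfrak p$ with $\|S\|_2\le r$, such that $\|\mathbf A(S)\|_\infty\|\mathbf B(S)\|_\infty\le2$ and the following holds. Let $L\in\mathfrak p$ satisfy $\|L\|_p\le D$, and also $\|L\|_\infty\le1$ in the skew-symmetric case. Then there is $\Psi_L:\K'\to\K$ with $\|\Psi_L\|_p\le5D$ and
\[
\log\big(e^{-S/2}e^Le^{-S/2}\big)+S=\mathbf A(S)\,\Psi_L\,\mathbf B(S)\qquad\text{for all such }S .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: a resolvent expansion.} Put $\Delta=e^S-I$, so that $\|\Delta\|_2\le1.06\,r$. For $u>0$ let
\[
\sigma=\frac u{1+u},\qquad P_u=u(u+e^L)^{-1},\qquad E_u=\sigma I-P_u,\qquad Q_u=(I+\sigma\Delta)^{-1}.
\]
The matrix $E_u$ is normal. Its eigenvalues are
\[
e_u(l)=\frac{u(e^l-1)}{(1+u)(u+e^l)},
\]
where $l$ runs over the eigenvalues of $L$. For real $l$, this is the increment of the logistic function over an interval of length $|l|$. It has constant sign in $u$, and $\int_0^\infty e_u(l)\,du/u=l$. For imaginary $l$ with $|l|\le1$, we have $|u+e^l|\ge(1+u)\cos(|l|/2)$, so $|e_u(l)|\le1.1\,|l|\,u/(1+u)^2$. In both cases
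\begin{equation}\label{eq:scalar}
|e_u(l)|\le\min\{1,|l|\},\qquad\int_0^\infty|e_u(l)|\frac{du}u\le2|l| .
\end{equation}
Summing over the eigenvalues yields
\begin{equation}\label{eq:E}
\|E_u\|_p\le D,\qquad\|E_u\|_2\le\|E_u\|_p^{p/2},\qquad\int_0^\infty\|E_u\|_p^p\frac{du}u\le2D^p .
\end{equation}

Let $M=e^{-S/2}e^Le^{-S/2}$. It is either positive definite or a rotation with angles at most $1.1$. So $\log M=\int_0^\infty[(1+u)^{-1}-(u+M)^{-1}]\,du$, and the same formula holds for $e^{-S}$. Since $u+M=u\,e^{-S/2}(P_u^{-1}+\Delta)e^{-S/2}$, subtraction gives
\[
\log M+S=e^{S/2}\int_0^\infty\Big[(\sigma^{-1}+\Delta)^{-1}-(P_u^{-1}+\Delta)^{-1}\Big]\frac{du}u\;e^{S/2}.
\]
The bracket equals $\sigma Q_u-P_u(I+\Delta P_u)^{-1}=Q_uE_u(I+\Delta P_u)^{-1}$. Moreover $I+\Delta P_u=Q_u^{-1}(I-Q_u\Delta E_u)$ and $\|Q_u\Delta E_u\|_\infty<1/2$. Therefore
\begin{equation}\label{eq:series}
\log M+S=\sum_{k\ge0}\int_0^\infty e^{S/2}Q_uE_u(Q_u\Delta E_u)^kQ_ue^{S/2}\,\frac{du}u .
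\end{equation}

\textbf{Step 2: separating $S$ from $u$.} Let $\K=\bigoplus_{j\ge0}\R^n$. Let $U:\R^n\to\K$ be the column and $U':\K\to\R^n$ the row with blocks $(2\Delta)^j$. Let $J_u:\R^n\to\K$ be the column with blocks $(-\sigma/2)^jI$. Let $\xi:\K\to\K$ have $U\Delta$ as its block column of index $0$, and zeros elsewhere. Summing geometric series, we find
\[
U'J_u=J_u^\top U=Q_u,\qquad J_u^\top\xi J_u=Q_u\Delta .
\]
Also $\|U\|_\infty^2,\|U'\|_\infty^2\le1.05$, $\|J_u\|_\infty^2\le\frac43$ and $\|\xi\|_2\le1.1\,r$. With $\mathbf E_u=J_uE_uJ_u^\top$, the integrand of \eqref{eq:series} becomes
\[
e^{S/2}U'\,\mathbf E_u(\xi\mathbf E_u)^k\,Ue^{S/2}.
\]
Here $U,U',\xi$ depend only on $S$, and $\mathbf E_u$ depends only on $L$ and $u$.

\textbf{Step 3: separating $\xi$ from $\mathbf E_u$.} Let $\mathcal H$ be the space of Hilbert--Schmidt operators on $\K$, and let $\K'=(\bigoplus_{k\ge0}\mathcal H^{\otimes k})\otimes\K$. The vector $\kappa=((\xi/2r)^{\otimes k})_{k\ge0}$ has norm at most $1.2$. Set
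\[
\mathbf A(S)=e^{S/2}U',\qquad\mathbf B(S)v=\kappa\otimes Ue^{S/2}v .
\]
The product of their norms is at most $1.05\cdot1.2\cdot e^{0.1}<2$. Define $\Psi_u^{(k)}:\K'\to\K$ by
\[
\Psi_u^{(k)}(\xi_1\otimes\dots\otimes\xi_k\otimes v)=(2r)^k\,\mathbf E_u\xi_1\mathbf E_u\cdots\xi_k\mathbf E_uv ,
\]
and by zero on the other summands. By \eqref{eq:series}, the operator $\Psi_L=\sum_k\int_0^\infty\Psi_u^{(k)}\,du/u$ gives the required identity, provided that it converges in $S_p$.

\textbf{Step 4: the norm of $\Psi_L$.} The matrix units $\xi_\alpha$ form an orthonormal basis of $\mathcal H$. They satisfy $\sum_\alpha\xi_\alpha W\xi_\alpha^\top=(\tr W)I$ for every positive operator $W$ of finite rank. Induction on $k$ gives
\[
\Psi_u^{(k)}\Psi_u^{(k)\top}=(2r\|\mathbf E_u\|_2)^{2k}\,\mathbf E_u\mathbf E_u^\top,\qquad\text{so}\qquad\|\Psi_u^{(k)}\|_p=(2r\|\mathbf E_u\|_2)^k\|\mathbf E_u\|_p .
\]
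By \eqref{eq:E}, $2r\|\mathbf E_u\|_2\le\frac83r\|E_u\|_p^{p/2}\le\frac12$. Hence
\[
\sum_{k\ge1}\int_0^\infty\|\Psi_u^{(k)}\|_p\frac{du}u\le\frac{64}9\,r\int_0^\infty\|E_u\|_p^{1+p/2}\frac{du}u\le\frac{64}9\,r\,D^{1-p/2}\cdot2D^p\le2D .
\]
For $k=0$, diagonalize $L$ over $\mathbb C$. Then $\int\mathbf E_u\,du/u$ is the direct sum, over the eigenvalues $l$, of the operators $\int e_u(l)\,s_us_u^\top\,du/u$, where $s_u=((-\sigma/2)^j)_{j\ge0}$. By \eqref{eq:scalar}, each has Schatten $p$-norm at most $\frac83|l|$. The direct sum has norm at most $\frac83D$, and so $\|\Psi_L\|_p\le5D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
Assumption~\ref{a:geo} follows from \eqref{eq:hessPD} and \eqref{eq:hessSO}. Assumption~\ref{a:norm} holds with $K=\sqrt n$.

Fix $Z\in\X$. Put $(Z_1,Z_2)=(Z^{1/2},Z^{1/2})$ on $\PD(n)$ and $(Z_1,Z_2)=(Z,I)$ on $\SO(n)$. Write $X=Z_1e^SZ_2$ and $Y=Z_1e^LZ_2$, where $\|S\|_2=d(X,Z)\le r$ and $L$ is as in Lemma~\ref{lem:factor}. We identify $\mathfrak p$ with $\mathcal T_X\M$ through
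\[
V\mapsto Z_1e^{S/2}Ve^{S/2}Z_2 ,
\]
which preserves all Schatten norms. Under this identification, $\Log_XY=\log(e^{-S/2}e^Le^{-S/2})$ and $\Log_XZ=-S$.

Let $\bar q=\beta+1=\min\{q,2+\log n\}$, and let $\bar p\ge p$ be its conjugate. The Schatten class $\F=S_{\bar p}$ of operators from $\K'$ to $\K$ is a $\beta$-mirror space. Define
\[
\varphi_Z(Y)=6\Psi_L,\qquad A_Z(X)\Psi=\tfrac16\,\mathrm{Proj}_{\mathfrak p}\big(\mathbf A(S)\Psi\mathbf B(S)\big),
\]
where $\mathrm{Proj}_{\mathfrak p}W=(W\pm W^\top)/2$. Then $\|\varphi_Z(Y)\|_{\bar p}\le30D$. For $n\times n$ matrices, $\|\cdot\|_p\le n^{1/\bar q-1/q}\|\cdot\|_{\bar p}\le e\|\cdot\|_{\bar p}$, so $A_Z(X)$ has norm at most $2e/6<1$. Lemma~\ref{lem:factor} gives \eqref{eq:lift}. Finally $\Lambda=\mathcal O(D(1+D)^{1+p/2})$, and Theorem~\ref{thm:general} gives the regret bound.

It remains to describe the computation. Since $\Lambda\ge D$, the bound on the number of steps in Theorem~\ref{thm:general} is polynomial in $n$, $T$ and $1+D$. Let $S_1,\dots,S_m$ be the coordinates of the points visited since the last restart, ending with the current one. Then
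\[
\Theta=\sum_{i=1}^m\mathbf A(S_i)^\top W_i\,\mathbf B(S_i)^\top
\]
for known $W_i\in\mathfrak p$, with $W_m=0$. Let $\mathbb W=\mathrm{diag}(W_i)$, and let $\mathbb G_1,\mathbb G_2$ be the Gram matrices with blocks $\mathbf A(S_i)\mathbf A(S_j)^\top$ and $\mathbf B(S_i)^\top\mathbf B(S_j)$. By polar decomposition, $\Theta$ agrees up to partial isometries with the finite matrix $\widetilde\Theta=\mathbb G_1^{1/2}\mathbb W\mathbb G_2^{1/2}$. The map $\nabla\psi^*$ acts only on singular values. So $\mathbf A(S_m)\nabla\psi^*(\Theta)\mathbf B(S_m)$ is the last diagonal block of $\mathbb G_1^{1/2}\nabla\psi^*(\widetilde\Theta)\mathbb G_2^{1/2}$.

The Gram blocks are explicit. The matrix $C_{ij}=U_i^\top U_j$ is the unique solution of the linear equation $C_{ij}=I+4\Delta_i^\top C_{ij}\Delta_j$, and $U_i'U_j'^\top$ is found in the same way. Lastly,
\[
\ip{\kappa_i}{\kappa_j}=\big(1-\tr(\Delta_i^\top C_{ij}\Delta_j)/4r^2\big)^{-1}.\qedhere
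\]
\end{proof}

\subsection{The Cost of a Global Reparameterization}
The logarithm between distant points can detect very small inner products. The following argument was suggested by the rigidity of Schur multipliers on $\mathrm{SL}_3$ due to Lafforgue and de la Salle \cite{LS}, but it does not use their results.

\begin{proof}[Proof of Proposition~\ref{prop:global}]
Let $m=\min\{n,\lfloor e^{\rho/2}\rfloor\}$ and $X_i=\exp(-\rho\,e_ie_i^\top)$ for $i\le m$. For $\mathcal I\subseteq\{1,\dots,m\}$, let $Y_{\mathcal I}=\exp(\rho\,vv^\top)$, where $v$ is the normalized indicator vector of $\mathcal I$, and let $Y_\emptyset=I$. Put
\[
M=X_i^{-1/2}Y_{\mathcal I}X_i^{-1/2}\succeq I,\qquad c_i(\mathcal I)=e_i^\top(\log M)e_i .
\]
If $i\notin\mathcal I$, then $c_i(\mathcal I)=\rho$. If $i\in\mathcal I$, the top eigenvalue of $M$ satisfies $\lambda\ge M_{ii}\ge e^{2\rho}/m\ge e^{3\rho/2}$. Let $y$ be a corresponding unit eigenvector. The compression of $M$ to $e_i^\perp$ has norm at most $e^\rho$, so $\lambda(1-y_i^2)\le e^\rho$. Hence
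\[
c_i(\mathcal I)\ge y_i^2\log\lambda\ge(1-e^{-3})\tfrac32\rho\ge\tfrac43\rho .
\]
Take independent random signs $\sigma_i$ and $\mathcal I=\{i:\sigma_i=1\}$. Then $\E\sum_i\sigma_ic_i(\mathcal I)\ge\rho m/6$. By \eqref{eq:lift} with $z=I$, we have $c_i(\mathcal I)=\rho+\ell_i(\varphi_I(Y_{\mathcal I}))$ for fixed functionals $\ell_i$ of norm at most $1$. By \eqref{eq:smooth}, the same expectation is therefore at most $R\,\E\|\sum_i\sigma_i\ell_i\|_{\F^*}\le R\sqrt{\beta m}$.
\end{proof}

\subsection{The Lower Bound on General Manifolds}
Notation in this subsection is local. Norms and inner products are the standard Euclidean ones, and subgradients are written as covectors in these coordinates. We put $\hat v=v/\|v\|$ and $\hat0=0$. The letter $C$ denotes universal constants.

We first need a sequence with a large sum that a linear map close to the identity makes unpredictable. The construction uses the phase function of a power weight, as in the prediction theory of Helson and Szeg\H o \cite{HS}.

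\begin{lemma}\label{lem:seq}
For $T\ge8$ there are unit vectors $v_1,\dots,v_T\in\R^T$, a matrix $H$ and a vector $b$ such that $\|H\|_\infty+\|b\|\le1$ and
\[
v_t\in\mathrm{span}(e_1,\dots,e_t),\qquad(I-H^\top)v_t\in\mathrm{span}(e_t,\dots,e_T),\qquad-\sum_t\ip{v_t}b\ge\frac T{5\log^2T}.
\]
\end{lemma}
\begin{proof}
Let $\alpha=\frac12-\frac1{\log T}$. Regard $L^2$ of the unit circle, with normalized measure, as a real Hilbert space. Write $z=e^{i\vartheta}$ with $0<\vartheta<2\pi$, and set
\[
V_t=z^t(1-\bar z)^{-\alpha},\qquad\mathsf m=(1-\bar z)^\alpha(1-z)^{-\alpha}=e^{i\alpha(\pi-\vartheta)}.
\]
The highest frequency of $V_t$ is $t$, and the lowest frequency of $\mathsf mV_t$ is $t$. So the $V_t$ are linearly independent, and $\mathsf mV_t\perp V_s$ for $s<t$. Identify their span with $\R^T$ by Gram--Schmidt, and put $v_t=V_t/\|V_t\|$. Let $H^\top$ be the compression to this span of multiplication by $1-\cos(\pi\alpha)\mathsf m$. The two span conditions follow. Since $|\mathsf m|=1$ and $\mathrm{Re}\,\mathsf m\ge\cos\pi\alpha$, we have $\|H\|_\infty\le\sin\pi\alpha\le1-2/\log^2T$.

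On $[0,\pi]$ we have $2\vartheta/\pi\le|1-z|\le\vartheta$. Therefore $\|V_t\|^2\le1/(1-2\alpha)$ and
\[
\Big\|\sum_tV_t\Big\|^2\ge\frac1\pi\int_0^{\pi/T}\Big(\frac{2T}\pi\Big)^2\vartheta^{-2\alpha}\,d\vartheta\ge\frac{4\,T^{1+2\alpha}}{\pi^3(1-2\alpha)} .
\]
Thus $\|\sum_tv_t\|\ge T^{1/2+\alpha}/3=T/(3e)$. Take $b$ opposite to $\sum_tv_t$, with norm $2/\log^2T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We build many signed copies of $H$ into one metric, each in its own direction. The learner knows all of them, but does not know in which direction the comparator lies.

\textbf{Step 1: a family of maps.} Let $a(\tau)=\sinh(1-\tau)/\sinh1$ and $\lambda=-a'(0)$. Fix a smooth $\chi\ge0$ supported in $[0.45,0.55]$ with $\int\chi a=\lambda$. Put $\delta=1/(4\max\chi)$, $m=\lceil\log^3T\rceil$ and $\rho=\delta/\sqrt m$. Let $\Pi$ be the projection onto the unit ball of $\R^T$. Let $\widetilde\Pi$ be a mollification of $\Pi$ with $\|\widetilde\Pi-\Pi\|\le1/T$ pointwise. It is $1$-Lipschitz and takes values in the ball.

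For a diagonal sign matrix $\Sigma$, the map $\phi_\Sigma(y)=\Sigma(H\Sigma y+b)$ preserves the unit ball. For $x=(x^1,\dots,x^m)\in(\R^T)^m$, with $x^0=0$, define
\[
N_\Sigma(x)^j=\rho\,\phi_\Sigma\big(\widetilde\Pi(x^{j-1}/\rho)\big).
\]
Let $Q$ be the projection onto either the even blocks or the odd blocks. For $\omega=(\Sigma,Q)$ put $N_\omega=2QN_\Sigma$. Its average over the two choices of $Q$ is $N_\Sigma$. Also
\begin{equation}\label{eq:N}
\|N_\omega(x)\|\le2\delta,\qquad QN_\omega=N_\omega,\qquad\|N_\omega(x)-N_\omega(x')\|\le2\|(I-Q)(x-x')\| .
\end{equation}

\textbf{Step 2: the metric.} By Hoeffding's inequality and a union bound, there are $2^{T+1}$ unit vectors $u_\omega\in\R^{24T}$ with pairwise inner products in $[-\frac12,\frac12]$. For $s\in\R^{24T}$ write $\tau_\omega=\ip s{u_\omega}$ and $s_\omega^\perp=s-\tau_\omega u_\omega$. Fix a smooth cutoff $\chi_0$ with values in $[0,1]$, equal to $1$ on $[0,0.1]$ and to $0$ beyond $0.15$. Define
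\[
F(x,s)=-\sum_\omega\chi(|\tau_\omega|)\,\chi_0(\|s_\omega^\perp\|)\,N_\omega\big(x/a(|\tau_\omega|)\big).
\]
On the support of the term $\omega'$, every other $\omega$ has $\|s_\omega^\perp\|\ge0.45\cdot\sqrt3/2-0.15>0.15$. So the supports are disjoint. Consequently $\|F\|\le\frac12$, the derivative $D_xF$ is bounded by $C$ everywhere, and $D_sF$ is bounded by $C$ where $\|x\|\le1$.

On the space of points $z=(x,s)$, which has dimension $\mathcal O(T\log^3T)$, take the metric
\[
(1+U)\|ds\|^2+\sum_{j=1}^m\varepsilon^j\|dx^j\|^2,\qquad U=\sum_{j=1}^m\varepsilon^j\|x^j+F^j(x,s)\|^2 .
\]
The small number $\varepsilon>0$ is chosen last and may depend on $T$. The metric is complete because it dominates a constant one. Since $F^j$ depends only on $x^{j-1}$ and $s$, the geodesic equations are
\[
\ddot x=\|\dot s\|^2\big(I+\varepsilon(D_xF)^\top\big)(x+F),\qquad(1+U)\ddot s=\tfrac12\|\dot s\|^2\nabla_sU-\dot U\dot s .
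\]
Hence
\begin{equation}\label{eq:geo}
\ddot z=\big(\|\dot s\|^2(x+F),\,0\big)+\Gamma_\varepsilon(z)[\dot z,\dot z],
\end{equation}
where $\Gamma_\varepsilon\to0$ in $C^1$ on compact sets as $\varepsilon\to0$. This proves property 1.

Consider a minimizing geodesic with endpoints in $\X$, and let $\varepsilon$ be small. Wherever $\|x\|\ge1$, the first equation gives $\ip x{\ddot x}\ge0$, so $\|x\|^2$ is convex there. It follows that $\|x\|\le1$ throughout. The geodesic has length at most $3$, so $\|s\|\le4$. In this compact region, $\ip x{x+F}\ge-\frac1{16}$ and \eqref{eq:geo} give $(\|z\|^2)''\ge\|\dot z\|^2$ along every geodesic. This proves property 2.

\textbf{Step 3: a model loss.} Fix $\omega$, a choice $u=\pm u_\omega$, and $\bar x,\bar g\in(\R^T)^m$ with $\|\bar x\|\le1$ and $\|\bar g\|\le2$. Write $\tau=\ip su$ and $s^\perp=s-\tau u$. Let $h$ solve $h''=h-\chi$ with $h(0)=h(1)=0$. Integration by parts against $a$ gives $h'(0)=\lambda$. The curve $\xi(\tau)=a(\tau)\bar x+h(\tau)N_\omega(\bar x)$ satisfies
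\[
\xi(0)=\bar x,\qquad\xi(1)=0,\qquad\xi'(0)=-\lambda(\bar x-N_\omega(\bar x)),\qquad\xi''=\xi-\chi N_\omega(\bar x).
\]
Put $e=x-\xi(\tau)$, $e_0=(I-Q)e$ and $\theta(s)=(\tau-0.4)^2/0.64+100\|s^\perp\|^2$. For $\|x\|\le1$ and $\|s\|\le2$ define
\[
f(x,s)=\ip{\bar g}e+2\|e\|+M_1\|e_0\|+\tau\ip{\bar g}{\xi'(0)}+M_2\big(\|s^\perp\|^2+(\theta(s)-1)_+\big),
\]
with universal constants $M_1,M_2$ chosen below. This function is $C$-Lipschitz. Since $\theta(0)<1$ and $\theta(u)<1$,
\begin{equation}\label{eq:values}
f(\bar x,0)=0,\qquad f(0,u)=-\lambda\ip{\bar g}{\bar x-N_\omega(\bar x)} .
\end{equation}

At a given point, freeze the vector $k=\bar g+2\hat e+M_1\hat e_0$. Replace the first three terms of $f$ by $\ip ke$. Replace $(\theta-1)_+$ by $\theta-1$ if $\theta>1$ at that point, and by $0$ otherwise. We obtain a smooth function $\tilde f\le f$ that touches $f$ there and has gradient bounded by $C$. At $(\bar x,0)$ its gradient is $(\bar g,0)$. We claim that, at the touching point,
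\begin{equation}\label{eq:barrier}
D^2\tilde f[\dot z,\dot z]+\|\dot s\|^2\ip{\nabla_x\tilde f}{x+F}\ge0\qquad\text{for all }\dot z=(\dot x,\dot s).
\end{equation}
Using $\dot\tau^2=\|\dot s\|^2-\|\dot s^\perp\|^2$, the term $\ip ke$ contributes
\[
\|\dot s\|^2\ip k{e+W}+\|\dot s^\perp\|^2\ip k{\xi''},\qquad W=F+\chi(\tau)N_\omega(\bar x).
\]
Suppose that $\theta\le1$. Then $\|s^\perp\|\le0.1$ and $\tau\ge-0.4$, so $F=-\chi(\tau)N_\omega(x/a(\tau))$. By \eqref{eq:N}, $W$ lies in the range of $Q$ and $\|W\|\le C\|e_0\|$. As $\hat e_0\perp W$,
\[
\ip k{e+W}\ge M_1\|e_0\|-4\|W\|\ge0
\]
for a large enough $M_1$. The remaining term is absorbed by $2M_2\|\dot s^\perp\|^2$ if $M_2$ is large. If $\theta>1$, the whole contribution is at least $-C\|\dot s\|^2$, while $M_2\theta$ contributes at least $2M_2\|\dot s\|^2$. This proves \eqref{eq:barrier}.

\textbf{Step 4: the adversary.} Choose $\Sigma$, $Q$ and the sign of $u$ uniformly and independently. Suppose the learner plays $z_t=(x_t,s_t)$. Let $\nu^j=\hat x_t^j$ if $\|x_t^j\|>\rho$, and $\nu^j=0$ otherwise. Form $f$ with $\bar x=x_t$ and $\bar g^j=(\Sigma v_t+\nu^j)/\sqrt m$, and set
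\[
f_t(x,s)=f(x,s-s_t)+M_3\|s_t\|\,\|s-s_t\|^2+M_4\ip{\hat s_t}{s-s_t}+\|z\|^2/T ,
\]
with large universal constants $M_3$ and $M_4$, chosen in this order. The losses $f_t$ are $C$-Lipschitz on $\X$.

To check geodesic convexity, replace $f$ by $\tilde f$ and differentiate twice along a geodesic, using \eqref{eq:geo} and \eqref{eq:barrier}. The shift by $s_t$ changes $F$ by at most $C\|s_t\|$, and the $M_3$ term absorbs this error. For small $\varepsilon$, the term $\|z\|^2/T$ absorbs $\Gamma_\varepsilon$, by property 2. Thus the restriction of $f_t$ to a geodesic is touched from below at each point by a smooth function with nonnegative second derivative there. Such a continuous function is convex.

The adversary reveals the value $\|z_t\|^2/T$ and the gradient $(\bar g,M_4\hat s_t)+2z_t/T$ of the touching function at $z_t$, which is a subgradient. By induction, $z_t$ depends only on the first $t-1$ signs of $\Sigma$. In particular, it is independent of $Q$ and of the sign of $u$.

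\textbf{Step 5: the regret.} Compare with $(0,u)\in\X$. The term $M_4\|s_t\|$ dominates all other terms of order $\|s_t\|$, so \eqref{eq:values} gives
\[
f_t(z_t)-f_t(0,u)\ge\lambda\ip{\bar g}{x_t-N_\omega(x_t)}-M_4\ip{\hat s_t}u-1/T .
\]
Averaging over the sign of $u$ removes the middle term. Averaging over $Q$ replaces $N_\omega$ by $N_\Sigma$. Replacing $\widetilde\Pi$ by $\Pi$ changes the inner product by at most $2\delta/T$.

Let $y^j=\Pi(x_t^j/\rho)$ and $\bar y=\frac1m\sum_{j=1}^my^j$. The vector $x_t^j-\rho y^j$ is a nonnegative multiple of $\nu^j$, so $\ip{\Sigma v_t+\nu^j}{x_t^j-\rho y^j}\ge0$. Also $\ip{\nu^j}{y^j-\phi_\Sigma(y^{j-1})}\ge0$, since $\phi_\Sigma$ preserves the ball. Therefore
\begin{align*}
\ip{\bar g}{x_t-N_\Sigma(x_t)}&\ge\frac\delta m\sum_{j=1}^m\ip{\Sigma v_t}{y^j-\phi_\Sigma(y^{j-1})}-\frac{2\delta}T\\
&\ge\delta\Big(\ip{\Sigma(I-H^\top)v_t}{\bar y}-\ip{v_t}b-\frac1m-\frac2T\Big).
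\end{align*}
By Lemma~\ref{lem:seq}, the vector $\Sigma(I-H^\top)v_t$ is linear in the signs of index at least $t$, which are independent of $\bar y$. So the first term has mean zero. Summing over $t$,
\[
\E\,\Reg_T\ge\lambda\delta\Big(\frac T{5\log^2T}-\frac Tm-2\Big)-1 .
\]
Some outcome attains this bound. Dividing the losses by their common Lipschitz bound proves property 3.
\end{proof}

\section{Conclusion}\label{sec:con}
The dimension dependence of MD survives on positive definite matrices and rotations, against adversarial losses and with one subgradient per round. The reason is a local factorization of the matrix logarithm. Theorem~\ref{thm:lower} shows that bounded curvature and a strongly convex potential would not have been enough.

Three questions remain open. First, the power of $1+D$ in Theorem~\ref{thm:matrix} is not optimal at $p=2$, where gradient descent gives $\sqrt{1+D}$, and we do not know the right power for $p<2$. Second, the algorithm stores all steps since the last restart. Its running time is polynomial but large, and we have not tested it numerically. Third, the method does not cover $p>2$ or general Stiefel manifolds.

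\end{document}
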